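# THE LIMITS OF CLUSTER ROBUST ESTIMATES FOR THE PRECONDITIONED INVERSE SUBSPACE ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou and Neymeyr proved a cluster robust Ritz value estimate for the preconditioned inverse subspace iteration. It measures the preconditioner by a parameter $\widetilde\gamma$ that depends on the iterates, in place of the standard bound $\|I-TA\|_A\le\gamma$. We show that for every $\gamma\in(0,1)$ no number $\Gamma<1$ independent of the block size $s$ can replace $\widetilde\gamma$. For fixed $\gamma$ and large $s$, the best replacement has $1-\Gamma$ of exact order $1/s$ if the preconditioner may vary between steps. For a single symmetric positive definite preconditioner, the order lies between $1/s$ and $(\ln s)/s$. The examples have $\lambda_1/\lambda_{s+1}=1/2$, and their largest initial Ritz value lies slightly below $\lambda_{s+1}$. The complementary estimate follows from a one-step bound for a product of Ritz value errors.

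## 1. Introduction

Let $A,M\in\mathbb R^{n\times n}$ be symmetric and positive definite, and let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $Ax=\lambda Mx$. The preconditioned inverse subspace iteration with block size $s$ reads

$$\operatorname{span}\{X^{(\ell+1)}\}=\operatorname{span}\{X^{(\ell)}-T(AX^{(\ell)}-MX^{(\ell)}\widehat\Theta^{(\ell)})\}.\tag{1.1}$$

Here $\widehat\Theta^{(\ell)}$ is the diagonal matrix of the Ritz values $\vartheta_1^{(\ell)}\le\dots\le\vartheta_s^{(\ell)}$, and $X^{(\ell)}$ contains the Ritz vectors. The standard assumption on the preconditioner is

$$\|I-TA\|_A\le\gamma<1.\tag{1.2}$$

The sharp one-step estimates [8, 9] depend on ratios of neighboring eigenvalues, so they say little about clusters. Bramble, Pasciak and Knyazev [2] obtain rates governed by $\lambda_j/\lambda_{s+1}$ for very accurate initial subspaces. Ovtchinnikov [10] bounds sums of Ritz value errors, with additional terms depending on the current subspace. For $\vartheta_s^{(0)}<\lambda_{s+1}$, Zhou and Neymeyr [11, Theorem 3.5] prove the concise estimate

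$$\frac{\vartheta_j^{(L)}-\lambda_j}{\lambda_{s+1}-\vartheta_j^{(L)}}\le\Big(\widetilde\gamma+(1-\widetilde\gamma)\frac{\lambda_j}{\lambda_{s+1}}\Big)^{2L}\,\frac{\vartheta_s^{(0)}-\lambda_j}{\lambda_{s+1}-\vartheta_s^{(0)}},\tag{1.3}$$

and they treat optimized step sizes in [12]. The parameter $\widetilde\gamma$ comes from an assumption on auxiliary vectors in every step. It vanishes for $T=A^{-1}$ and barely exceeds $\gamma$ in their experiments. Its theoretical relation to $\gamma$ is left open in [11, Section 3.1].

### 1.1. New lower and upper bounds

We ask how much of (1.3) remains true under (1.2) alone. Let $\Gamma_{\rm fix}(\gamma,s)$ be the smallest $\Gamma\in[0,1]$ such that (1.3) holds with $\Gamma$ in place of $\widetilde\gamma$ for all pairs $(A,M)$, all symmetric $T$ satisfying (1.2), all $j$ and $L$, and all initial subspaces with $\vartheta_s^{(0)}<\lambda_{s+1}$. Such $T$ are positive definite. Define $\Gamma_{\rm var}(\gamma,s)$ in the same way, but let $T$ depend on $\ell$.

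Both numbers vanish for $\gamma=0$ by [11, Theorem 2.9]. For every $\gamma\in(0,1)$ and all $s\ge s_0(\gamma)$, we prove in Theorem 4.5 that

$$\frac{1-\gamma^2}{2s}\le1-\Gamma_{\rm var}\le\frac{130}{\gamma s},\qquad\quad\frac{1-\gamma^2}{2s}\le1-\Gamma_{\rm fix}\le\frac{500\ln s}{\gamma^2s}.\tag{1.4}$$

Thus an arbitrarily accurate fixed preconditioner can make a Ritz value need $\Omega(s/\ln s)$ times as many steps as (1.3) would predict with $\widetilde\gamma\approx\gamma$. The loss is never more than $O(s)$.

### 1.2. Notation

As in [11], put $H=A^{-1/2}MA^{-1/2}$ and $N=A^{1/2}TA^{1/2}$. Then (1.1) and (1.2) become

$$\mathcal Y'=\operatorname{span}\{Y+NR\Theta^{-1}\},\qquad R=HY-Y\Theta,\qquad\|I-N\|\le\gamma.\tag{1.5}$$

The columns of $Y$ are orthonormal Ritz vectors of $H$ in the current subspace $\mathcal Y$, and $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_s)$. The eigenvalues $\mu_k=1/\lambda_k$ and the Ritz values $\theta_k=1/\vartheta_k$ are in descending order. A prime marks the next iterate, $\|\cdot\|$ is the spectral norm, and $\preceq$ is the semidefinite order. We set

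$$\Delta_j(\theta)=\frac{\mu_j-\theta}{\theta-\mu_{s+1}},\qquad\text{so that}\qquad\frac{\vartheta-\lambda_j}{\lambda_{s+1}-\vartheta}=\frac{\lambda_j}{\lambda_{s+1}}\Delta_j(1/\vartheta).\tag{1.6}$$

### 1.3. Aim and overview

Section 2 proves the left inequalities in (1.4). The examples for the right inequalities stay near a wrong invariant subspace. Their departure from it is governed by a product of matrices, which Section 3 keeps small by repeatedly exchanging fast and slow directions.

Such exchanges are known from the theory of Lyapunov exponents [1]. Our exchange pattern is a finite variant of the shift in counterexamples to Floquet theory; see Eden, Kalantarov and Zelik [5, Proposition 2.1]. The difficulty here is that the nonlinearity is prescribed and $N$ must be constant and symmetric. Section 4 produces the required time dependence from the slow motion of the iterates inside tight eigenvalue clusters.

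## 2. Cluster robustness under the standard assumption

In this section $N$ need not be symmetric and may change in every step. We first bound the gain of the Ritz values in terms of the residual, in the spirit of [10].

**Lemma 2.1.** *Let $a=1-\gamma^2$ and $\Theta^+=\Theta+a\,\Theta^{-1/2}R^TR\,\Theta^{-1/2}$. Then $\dim\mathcal Y'=s$, and $\theta_k'$ is at least the $k$-th largest eigenvalue of $\Theta^+$. In particular, $\theta_k'\ge\theta_k$.*

*Proof.* Put $S=R\Theta^{-1}$, $Z=Y+S=HY\Theta^{-1}$ and $G=I+aS^TS$. For $c\neq0$ let $y=(Y+NS)c$ and $\tilde c=Z^Ty$. Expanding $\|y-Zc\|^2\le\gamma^2\|Sc\|^2$ with $Z^TZ=I+S^TS$ gives

$$\|y\|^2\le2c^T\tilde c-c^TGc\le\tilde c^TG^{-1}\tilde c.$$

The first inequality excludes $\tilde c=0$. Hence $y\ne0$, and $c\mapsto\tilde c$ is bijective. Moreover, $H\succeq HY\Theta^{-1}Y^TH=Z\Theta Z^T$. Therefore

$$\frac{y^THy}{y^Ty}\ge\frac{\tilde c^T\Theta\tilde c}{\tilde c^TG^{-1}\tilde c}.$$

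Since $\Theta^{1/2}G\Theta^{1/2}=\Theta^+$, the Courant–Fischer principles complete the proof. □

**Theorem 2.2.** *Let $1\le j\le s$ and $q_j=\gamma^2+(1-\gamma^2)\mu_{s+1}/\mu_j$. If $\theta_s>\mu_{s+1}$, then a step of (1.5) satisfies*

$$\prod_{k=j}^s\Delta_j(\theta_k')\le q_j\prod_{k=j}^s\Delta_j(\theta_k).\tag{2.1}$$

*Consequently, $\theta_s^{(0)}>\mu_{s+1}$ implies*

$$\Delta_j(\theta_j^{(L)})\le q_j^{L/(s-j+1)}\,\Delta_j(\theta_s^{(0)}).\tag{2.2}$$

*Proof.* Write $\mu=\mu_j$ and $\nu=\mu_{s+1}$. All factors in (2.1) are nonnegative, so we may assume $\theta_j'<\mu$.

Let $V$ contain orthonormal eigenvectors for the $s-j+1$ smallest eigenvalues of $\Theta^+$. Put $K^+=V^T\Theta^+V$ and $K=(V^T\Theta^{-1}V)^{-1}$. By Lemma 2.1, the ordered eigenvalues of $K^+$ are at most $\theta_j',\dots,\theta_s'$. By interlacing for $\Theta^{-1}$, those of $K$ are at least $\theta_j,\dots,\theta_s$. Thus

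$$\nu I\prec K\preceq V^T\Theta V\preceq K^+\prec\mu I,$$

and it suffices to show $\det\Delta_j(K^+)\le q_j\det\Delta_j(K)$.

We use the classical Temple–Lehmann argument. The matrix $(H-\mu I)(H-\nu I)$ has at most $s-j$ negative eigenvalues. The same is then true of

$$a\,\Theta^{-1/2}Y^T(H-\mu I)(H-\nu I)Y\Theta^{-1/2}=\Theta^+-\gamma^2\Theta+a\mu\nu\,\Theta^{-1}-a(\mu+\nu)I.$$

This quadratic form is therefore nonnegative at some $Vc\ne0$. With $K\preceq V^T\Theta V$ we obtain

$$c^T(K^+-K)c\ge a\,c^T\Phi c,\qquad\Phi=(\mu I-K)(K-\nu I)K^{-1}\succ0.$$

So the positive semidefinite matrix $\Phi^{-1/2}(K^+-K)\Phi^{-1/2}$ has an eigenvalue of at least $a$. Hence there is a vector $g$ with $K^+\succeq K+agg^T$ and $g^T\Phi^{-1}g=1$.

Put $x=g^T(\mu I-K)^{-1}g$ and $y=g^T(K-\nu I)^{-1}g$. Partial fractions give $\mu x+\nu y=\mu-\nu$. Since $\nu/\mu\le q_j$,

$$\frac{\det\Delta_j(K^+)}{\det\Delta_j(K)}\le\frac{1-ax}{1+ay}=\frac{q_j+ay\,\nu/\mu}{1+ay}\le q_j.$$

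This proves (2.1). For (2.2), apply (2.1) $L$ times and note that each product has its smallest factor at $k=j$ and its largest at $k=s$. □

**Remark 2.3.** By the Courant–Fischer principles, Theorem 2.2 also holds for methods that extract the $s$ largest Ritz values from a space containing $\mathcal Y'$, such as block preconditioned steepest descent and LOBPCG.

## 3. Auxiliary matrix products

### 3.1. Crossing curves

Let $d_1,\dots,d_m$ be continuous positive functions on $[0,t_*]$. Suppose that their values are distinct except at finitely many interior times $t_i$. At $t_i$, exactly two curves $d_{a_i}$ and $d_{b_i}$ meet, and $d_{a_i}-d_{b_i}$ changes from positive to negative. Each crossing is declared either *open* or *closed*. The *rank* of a curve is its current position counted from the top.

A *route* is a continuous function $r$ with $r(t)\in\{d_1(t),\dots,d_m(t)\}$ that obeys two rules:

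- At a closed crossing it keeps its rank.
- At an open crossing it does not both arrive and leave on the upper of the two crossing curves.

Let $\mathcal I$ be the maximum of $\int_0^{t_*}r\,dt$ over all routes. Let $\mathcal U$ be the cube of vectors $u=(u_i)$ with $u_i\in[-1,1]$ at open crossings and $u_i=1$ at closed ones.

Let $\psi(t,u)$ be a continuous symmetric matrix function with zero diagonal and

$$\psi_{a_ib_i}(t_i,u)=u_i.\tag{3.1}$$

We consider symmetric matrices $S_\eta(t,u)$, continuous in $(t,u)$, such that uniformly as $\eta\downarrow0$,

$$(S_\eta)_{kk}=d_k(t)+o(1),\qquad(S_\eta)_{kl}=\eta\,(\psi_{kl}(t,u)+o(1))\quad(k\ne l).\tag{3.2}$$

**Lemma 3.1.** *Let $\mathcal I'>\mathcal I$. For every sufficiently small $\eta>0$, the following holds for all sufficiently large $L$, with $\varepsilon=t_*/L$. On the set of tuples $(u,B_0,\dots,B_{L-1})$ satisfying*

$$u\in\mathcal U,\qquad\|B_\ell-I-S_\eta(\varepsilon\ell,u)\|\le\varepsilon^{1/3},\tag{3.3}$$

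*there are continuous real functions $\pi_i$, one for each open crossing, such that:*

(a) *If $|u_i|=1$, then $u_i\pi_i>0$.*

(b) *If all $\pi_i$ vanish, then $\|B_{\ell-1}\cdots B_0\|\le e^{\mathcal I'/\varepsilon}$ for all $\ell\le L$.*

*Proof.* Choose disjoint windows $[t_i-\beta,t_i+\beta]\subset(0,t_*)$ on which $|\psi_{a_ib_i}-u_i|\le1/2$. A window has *type* $k$ if its two crossing curves have the ranks $k$ and $k+1$. We choose $\beta$ first, then $\eta$, then $\varepsilon$.

*Step 1: eigenvectors.* Let $\sigma_1\ge\dots\ge\sigma_m>0$ be the eigenvalues of $S_\eta$. For small $\eta$ we have $\sigma_k>\sigma_{k+1}$, except possibly in the interior of windows of type $k$. Outside the interiors of all windows, the $k$-th unit eigenvector $v_k$ is close to a coordinate vector, which fixes its sign.

Consider a window of type $k$ with $|u_i|=1$, and write $a=a_i$, $b=b_i$. Let $v$ be an eigenvector for $\sigma\in\{\sigma_k,\sigma_{k+1}\}$. The other curves are uniformly separated from $\sigma$, so we can eliminate all components except $v(a)$ and $v(b)$. These two form an eigenvector, for $\sigma$, of a symmetric $2\times2$ matrix. Its diagonal is $d_a+o(1)$, $d_b+o(1)$. Its off-diagonal entry is $\eta(\psi_{ab}+o(1))+O(\eta^2)$ and has the sign of $u_i$.

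Hence $\sigma$ is simple and $v(a)v(b)\ne0$ throughout the window. At the left end, $v_k(a)>0$ and $\sigma_k=d_a+o(1)$ with $d_a>d_b$. So $v_k(b)$ has the sign of $u_i$, and this sign persists under continuation. At the right end, $v_k$ is close to $e_b$. Therefore

$$\text{the continuation of }v_k(t_i-\beta)\text{ through the window is }u_i\,v_k(t_i+\beta).\tag{3.4}$$

*Step 2: tracking.* Fix $\eta$. From now on $o(1)$ refers to $\varepsilon\to0$, uniformly on (3.3). Let $\mathcal E_k$ be the span of the first $k$ eigenvectors.

On a compact set of $(t,u)$ where $\sigma_k>\sigma_{k+1}$, the matrix $I+S_\eta$ contracts the tangent $x$ of the largest angle between a $k$-dimensional subspace and $\mathcal E_k$ by a uniform factor $q<1$. The perturbation in (3.3) and the motion of $\mathcal E_k$ give $x_{\ell+1}\le qx_\ell+o(1)$ as long as $x_\ell\le1$. So a subspace that starts $o(1)$-close to $\mathcal E_k$ stays $o(1)$-close under the $B_\ell$. The same holds backward in time for $\mathcal E_k^\perp$ under the $B_\ell^{-1}$.

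*Step 3: two flags.* Put $\ell_i^-=\lfloor(t_i-\beta)/\varepsilon\rfloor$ and $\ell_i^+=\lceil(t_i+\beta)/\varepsilon\rceil$. Define subspaces $\mathcal F_k$ and $\mathcal G_k$, $0\le k\le m$, as follows.

- Start with $\mathcal F_k=\mathcal E_k$ at $\ell=0$ and transport forward by the $B_\ell$. For an open crossing of type $k$, reset $\mathcal F_k$ at $\ell_i^+$ to the span of $\mathcal F_{k-1}$ and the orthogonal projection of $v_k$ onto $\mathcal F_{k+1}$.
- Start with $\mathcal G_k=\mathcal E_k^\perp$ at $\ell=L$ and transport backward. For an open crossing of type $k$, reset $\mathcal G_k$ at $\ell_i^-$ to the span of $\mathcal G_{k+1}$ and the orthogonal projection of $v_{k+1}$ onto $\mathcal G_{k-1}$.

Both families remain nested. By Steps 1 and 2 and induction over the crossings, $\mathcal F_k$ and $\mathcal G_k$ are $o(1)$-close to $\mathcal E_k$ and $\mathcal E_k^\perp$. The only exceptions are the steps $\ell_i^-<\ell<\ell_i^+$ at open crossings of type $k$.

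Outside all ranges $\ell_i^-<\ell<\ell_i^+$, the line $\mathcal F_k\cap\mathcal G_{k-1}$ is thus spanned by a unit vector $\tilde v_k=v_k+o(1)$. It depends continuously on the tuple. In these bases, the $B_\ell$ away from the windows are diagonal with entries $1+\sigma_k+o(1)$.

Let $\Pi_i$ represent the product from $\ell_i^-$ to $\ell_i^+$. At a closed crossing nothing is reset, so $\Pi_i$ is diagonal. At an open crossing of type $k$, the product preserves the plane $\mathcal F_{k+1}\cap\mathcal G_{k-1}$ and all lines with indices other than $k,k+1$. So $\Pi_i$ is diagonal apart from the $2\times2$ block with these two indices. Define $\pi_i=(\Pi_i)_{kk}$.

*Step 4: proof of (a).* If $|u_i|=1$, Step 2 applies to $\mathcal F_k$ throughout the window, before its reset. The images of $\tilde v_k$ lie in $\mathcal F_k\cap\mathcal G_{k-1}$. After normalization they are therefore $o(1)$-close to the continued $k$-th eigenvector, up to sign. The sign cannot change in one step because $1+\sigma_k>0$. By (3.4), the final image is a positive multiple of $u_iv_k+o(1)$.

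*Step 5: proof of (b).* Expand an entry of the product as a sum over sequences of ranks. The number of terms is bounded independently of $\varepsilon$. If all $\pi_i$ vanish, each nonzero term follows a route, or an initial part of one.

The product over a window, or over part of it, has norm $O(e^{C\beta/\varepsilon})$, where $C$ depends only on the curves. Every other factor is at most $\exp(\sigma_k+o(1))$. As $\eta\to0$, $\sigma_k$ tends uniformly to the value of the curve of rank $k$. Riemann sums now give (b) for sufficiently small $\beta$, $\eta$ and $\varepsilon$. □

The sign rule (3.4) is the familiar sign change of an eigenvector around a conical intersection [7].

### 3.2. Curves whose routes are all low

Fix $\gamma\in(0,1)$ and a large $s$. Put

$$\rho=1-\gamma/4,\qquad h=\lceil2\gamma^{-1}\ln s\rceil+1,$$

so that $\rho^{2h-2}\le1/s$. Let $p$ and $m$ be integers with $1\le p\le s$ and $m\ge2h+p-1$.

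Let $\omega(\tau)\in\mathbb R^{2p+1}$ have entries proportional to $e^{-2(\tau-a)^2}$, $a=0,\dots,2p$, with sum $1$. Define

$$\Sigma=\operatorname{diag}((-1)^a),\qquad\phi(\tau)=\frac{\omega^T\Sigma\,\omega}{\omega^T\omega}\in(-1,1).$$

Since $\sum_{i\ge1}e^{-4i^2}<0.02$, we have $(-1)^a\phi(a)>0.9$. For $|x|<0.9$, the equation $\phi(\tau)=x$ is polynomial of degree $2p$ in $e^{8\tau}$. It therefore has exactly one root in each interval $(a,a+1)\subset(0,2p)$, and this root is simple.

Define $\tau(t)$ and $t_*$ by

$$\dot\tau=1+\tfrac\gamma2\phi(\tau),\qquad\tau(0)=0,\qquad\tau(t_*)=2p.\tag{3.5}$$

A *period* is the time during which $\tau$ passes from one even integer to the next. The odd integer in between divides it into two halves. Each period has a length between $4/3$ and $4$, so $t_*\ge4p/3$.

Call the odd indices $k<2h$ *moving* and all other $k\le m$ *static*. Choose $1=\delta_1>\dots>\delta_m>0$ as follows. For moving $k$, put $\delta_k=\rho^{k-1}$. For static $l$, take $\delta_l$ slightly below $\rho^{\min(l,2h)-1}$, such that all ratios $\delta_l/\delta_k$ with $l$ static and $k$ moving are distinct. Set

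$$d_k(t)=\delta_k\big(1+\tfrac\gamma2\phi(\tau(t))\big)\quad(k\text{ moving}),\qquad d_l(t)=\delta_l\quad(l\text{ static}).$$

We have $|\rho^{\pm1}-1|\le\gamma/3$ and $|\rho^{\pm3}-1|>\gamma/2$. Hence the only curves that meet are a moving $k$ and a static $l$ with $|\min(l,2h)-k|=1$. They cross once in every half period, and no two crossings are simultaneous. We declare the crossings in first halves open and those in second halves closed.

For each such pair $(k,l)$, the vectors $\omega(\tau(t_i))$ at its $2p$ crossing times are linearly independent, since they form a scaled Vandermonde matrix. So there are vectors $c_{kl}(u)\in\mathbb R^{2p+1}$, linear in $u$, for which

$$\psi_{kl}(t,u)=\psi_{lk}(t,u)=\sqrt{\delta_k\delta_l}\;c_{kl}(u)^T\frac{\omega(\tau(t))}{\|\omega(\tau(t))\|}\tag{3.6}$$

satisfies (3.1). All other entries of $\psi$ are set to zero.

**Lemma 3.2.** *These curves satisfy $\mathcal I\le36/\gamma$.*

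*Proof.* At the beginning and at the end of a period, the order of the curves from the top is

$$1,\;3,2,\;5,4,\;\dots,\;2h-1,2h-2,\;\;2h,2h+1,\dots,m.$$

In the middle of a period it is

$$2,1,\;4,3,\;\dots,\;2h-2,2h-3,\;\;2h,2h+1,\dots,m,\;\;2h-1.$$

In a first half, a route on a moving curve must stay on it. A route on a static curve either stays there or switches to a moving curve that then lies below it. In a second half the route keeps its rank. Its index therefore follows one arrow of

$$m\to m-1\to\dots\to2h\to2h-2\to\dots\to4\to2\to1\to3\to\dots\to2h-1\to m.$$

Up to the last arrow, all moving indices come after the static ones. So the route advances by at least one place per period until it takes the last arrow. From $m$ it needs $m-2h\ge p-1$ periods to reach $2h$, and a switch on the way sends it back to $m$. Thus each index $k<2h$ occurs at the beginning of at most one of the $p$ periods.

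Each curve lies above at most one curve of smaller index. A route that begins a period at index $k$ therefore has rank at least $k-1$ throughout that period. The curve of rank $i$ has height at most $\frac32\delta_i$. Hence

$$\mathcal I\le4\cdot\tfrac32\Big(\delta_1+\sum_{k=1}^{2h-2}\delta_k+p\,\delta_{2h-1}\Big)\le6\Big(2+\frac4\gamma\Big)\le\frac{36}\gamma.\qquad\square$$

## 4. Lower bounds for the preconditioned inverse subspace iteration

### 4.1. The orthogonal complement

Take the $\delta_k$ from subsection 3.2 and positive integers $n_1,\dots,n_m$ with sum $s$. With $\Omega_k=\operatorname{diag}(0,4,\dots,4(n_k-1))$, define $H$ of order $s+m$ by

$$H^{-1}=\operatorname{diag}\Big(\frac{I+\varepsilon\Omega_1}{1+\delta_1},\dots,\frac{I+\varepsilon\Omega_m}{1+\delta_m},\,I_m\Big).\tag{4.1}$$

For small $\varepsilon$ we have $\mu_1=2$, $\mu_s\ge1+\delta_m/2$ and $\mu_{s+1}=1$.

We describe $\mathcal Y$ by a basis matrix $W$ of $\mathcal Y^\perp$ with block rows $W_1,\dots,W_m,\Xi$. It is normalized by $\mathbf 1^TW_k=e_k^T$, where $\mathbf 1$ is the vector of ones. We write these conditions as $J^TW=I$ and split

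$$W_k=w_ke_k^T+Z_k,\qquad\mathbf 1^Tw_k=1,\quad\mathbf 1^TZ_k=0,\quad Z_ke_k=0.$$

Put $w=(w_k)$ and $Z=(Z_k)$, and let $W_w$ be the matrix $W$ with $Z=0$ and $\Xi=0$. Define

$$V_w=\operatorname{diag}(\|w_k\|),\qquad N_w=V_w^{-1}W_w^TNW_wV_w^{-1},\qquad\widehat N=V_w^{-1}N_wV_w,$$

$$D=\operatorname{diag}(\delta_l),\qquad D_k=\frac{D-\delta_kI}{1+\delta_k},\qquad g_k=(I-w_k\mathbf 1^T)\Omega_kw_k.$$

Thus $N_w$ is the compression of $N$ to $\operatorname{span}\{W_w\}$ in an orthonormal basis.

**Lemma 4.1.** *Let $N$ be symmetric with $\|I-N\|\le\gamma$, let $w$ range over a compact set, and let $r=\varepsilon+\|Z\|+\|\Xi\|$ be small. Then a step of (1.5) is a smooth map with*

$$W_k'=W_k+(Z_kD_k+\varepsilon g_ke_k^T)\widehat N+O(r^2),\qquad\Xi'=\Xi\widetilde B,\tag{4.2}$$

*where $\widetilde B=I+D\widehat N+O(r)$ depends smoothly on $(W,N,\varepsilon)$.*

*Proof.* Let $E=I-N$, and let $Q$ be the orthogonal projector onto $\mathcal Y^\perp$. Then $\mathcal Y'=(I-EQ)H\mathcal Y$. Its orthogonal complement is spanned by

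$$(I-QE)^{-1}H^{-1}W=H^{-1}W+W(W^TNW)^{-1}W^TEH^{-1}W,$$

as multiplication by $I-QE$ confirms.

Put $\Lambda=(I+D)^{-1}$ and $U=H^{-1}W-W\Lambda$. The block rows of $U\Lambda^{-1}$ are $Z_kD_k+\varepsilon\Omega_kw_ke_k^T+O(r^2)$ and $\Xi D$. In particular, $U=O(r)$. The displayed matrix equals $U+WG^{-1}$ with

$$G=(W^TW\Lambda+W^TEU)^{-1}W^TNW=\Lambda^{-1}\widehat N+O(r).$$

Normalization gives

$$W'=(W+UG)(I+J^TUG)^{-1}=W+(I-W_wJ^T)UG+O(r^2).$$

This is (4.2), with $\widetilde B=(I+D\Lambda G)(I+J^TUG)^{-1}$. □

Both examples use $\varepsilon=t_*/L$ and start from

$$\Xi_0=\kappa I,\qquad\kappa=e^{-40/(\gamma\varepsilon)}.$$

Below, $c>0$ and the constants in $O(\cdot)$ may depend on $\gamma$, $s$ and $\eta$, but not on $L$.

Split a unit vector $y\in\mathcal Y^{(0)}$ into its first $s$ components $y_+$ and the rest $y_-$. Since $W^Ty=0$ and $W$ will be bounded, we have $\kappa\|y_-\|=O(\|y_+\|)$, so $\|y_+\|\ge c\kappa$. Together with $y^THy-1\ge(\mu_s-1)\|y_+\|^2$ and $t_*\ge4p/3$, this yields

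$$\theta_s^{(0)}-1\ge c\kappa^2\ge c\,e^{-60L/(\gamma p)}.\tag{4.3}$$

### 4.2. Variable preconditioning

**Theorem 4.2.** *Let $\gamma\in(0,1)$, $s\ge s_0(\gamma)$ and $\alpha=130/(\gamma s)$. For every sufficiently large $L$ there are a positive definite $H$ of order $2s$ with $\mu_1=2$ and $\mu_{s+1}=1$, symmetric preconditioners $N_\ell$ with $\|I-N_\ell\|\le\gamma$, and an initial subspace such that*

$$\theta_s^{(0)}\ge1+e^{-\alpha L},\qquad\theta_1^{(L)}\le1+1/L.$$

*Proof.* Take $m=s$, $p=\lceil s/2\rceil$ and all $n_k=1$. Then $w_k=1$ and $Z=0$. Put

$$S_\eta=\operatorname{diag}(d_k(t))+\eta\psi(t,u),\qquad N_\ell=\operatorname{diag}\big(D^{-1/2}S_\eta(\varepsilon\ell,u)D^{-1/2},\,I\big).$$

Fix $\eta$ so small that $\|I-N_\ell\|\le\gamma$ and Lemma 3.1 applies with $\mathcal I'=37/\gamma$.

Consider the compact convex set of all $(u,\Xi_0,\dots,\Xi_L)$ with $u\in\mathcal U$ and $\|\Xi_\ell\|\le\varepsilon$. Evaluate $\widetilde B_\ell$ from Lemma 4.1 at $\Xi_\ell$ and $N_\ell$. The matrices

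$$B_\ell=D^{1/2}\widetilde B_\ell^TD^{-1/2}=I+S_\eta(\varepsilon\ell,u)+O(\varepsilon)$$

satisfy (3.3). Define a continuous self-map of the set by

$$u_i\mapsto[u_i-\pi_i]_1\quad(i\text{ open}),\qquad\Xi_\ell\mapsto[\kappa\widetilde B_0\cdots\widetilde B_{\ell-1}]_\varepsilon,\tag{4.4}$$

where $[\,\cdot\,]_x$ is the radial retraction onto the ball of radius $x$.

By Brouwer's theorem there is a fixed point. Lemma 3.1(a) excludes $|u_i|=1$ at open crossings, so all $\pi_i$ vanish. Lemma 3.1(b) gives

$$\|\kappa\widetilde B_0\cdots\widetilde B_{\ell-1}\|=O(e^{-3/(\gamma\varepsilon)})<\varepsilon.$$

The retractions are thus inactive, and the fixed point is an exact trajectory with $\Xi_0=\kappa I$.

The first claim follows from (4.3). Every $y\in\mathcal Y^{(L)}$ satisfies $y_+=-\Xi_L^Ty_-$, so $\theta_1^{(L)}\le1+\varepsilon^2$. This gives the second claim. □

### 4.3. A fixed preconditioner

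We need a standard fact on slowly varying hyperbolic recursions; cf. [3].

**Lemma 4.3.** *Let $\mathcal P$ be a compact set of matrices without eigenvalues of modulus $1$. There are $C,\epsilon_1>0$, independent of $L$, with the following property. If $P_0,\dots,P_{L-1}\in\mathcal P$ and $\|P_{\ell+1}-P_\ell\|\le\epsilon_1$, then $x_{\ell+1}=P_\ell x_\ell+y_\ell$ has a solution with $\max\|x_\ell\|\le C\max\|y_\ell\|$ that depends continuously on $(P_\ell)$ and $(y_\ell)$.*

*Proof.* The matrices $G(P,k)=\frac1{2\pi\mathrm i}\oint_{|z|=1}z^k(zI-P)^{-1}dz$ decay exponentially in $|k|$, uniformly on $\mathcal P$. The difference $G(P,k+1)-PG(P,k)$ is $I$ for $k=-1$ and zero otherwise. Thus $x_\ell=\sum_iG(P_i,\ell-1-i)\tilde y_i$ satisfies

$$x_{\ell+1}-P_\ell x_\ell=\tilde y_\ell+\sum_i(P_i-P_\ell)\,G(P_i,\ell-1-i)\,\tilde y_i.$$

The sum defines an operator of norm $O(\epsilon_1)$ with respect to the maximum norm. A Neumann series determines $\tilde y$ so that the right-hand side equals $y_\ell$. □

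**Theorem 4.4.** *Let $\gamma\in(0,1)$, $s\ge s_0(\gamma)$ and $\alpha=500\ln s/(\gamma^2s)$. There are $c>0$ and an index $j\le s$ with the following property. For every sufficiently large $L$ there are a positive definite $H$ of order at most $2s$, one symmetric preconditioner $N$ with $\|I-N\|\le\gamma$, and an initial subspace such that $\mu_1=2$, $\mu_j\ge3/2$, $\mu_{s+1}=1$ and*

$$\theta_s^{(0)}\ge1+e^{-\alpha L},\qquad\mu_1-\theta_1^{(L)}\ge c/L,\qquad\mu_j-\theta_j^{(L)}\ge\gamma/5.$$

*Proof.* Put $p=\lfloor s/(3h)\rfloor$ and $m=s-2ph$. For large $s$ we have $m\ge2h+p-1$ and $p\ge\gamma s/(7\ln s)$. Take $n_k=2p+1$ for the $h$ moving indices and $n_k=1$ otherwise. Then $\sum n_k=s$.

Let $N=N(\eta,u)$ have the diagonal blocks $I+\frac\gamma2\Sigma$ for moving $k$, and identity blocks elsewhere on the diagonal. For each crossing pair $(k,l)$, let its $(k,l)$ block be $\eta c_{kl}(u)$ and its $(l,k)$ block the transpose. All other blocks vanish. For small $\eta$ we have $\|I-N\|\le\gamma$.

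*Step 1: fast variables.* We separate fast and slow variables as in singular perturbation theory [4, 6]. Let $P=P(w,u)$ be the linear part of $Z\mapsto Z'$ in (4.2). It multiplies the columns $l\ne k$ of $Z_k$ from the right by $I+D_k^\circ\widehat N^\circ$, where $\circ$ deletes row and column $k$.

The matrix $D_k^\circ\widehat N^\circ$ is similar to $(N_w^\circ)^{1/2}D_k^\circ(N_w^\circ)^{1/2}$. The latter is symmetric and nonsingular, with norm less than $2$. Hence $P$ has no eigenvalue of modulus $1$.

In particular, $I-P$ is invertible. So there is a unique smooth $\chi=\chi(w,u)$ in the space of the $Z$ such that, for suitable vectors $f_k=f_k(w,u)$,

$$(\chi_kD_k+g_ke_k^T)\widehat N=f_ke_k^T.$$

Multiplication by $\widehat N^{-1}e_k$ shows $f_k=g_k/(N_w^{-1})_{kk}$.

Substitute $Z=\varepsilon\chi(w,u)+\zeta$. For $\|\zeta\|,\|\Xi\|\le\varepsilon$ we have $w'-w=O(\varepsilon)$, and (4.2) becomes

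$$w'=w+\varepsilon f(w,u)+O(\|\zeta\|+\varepsilon^2),\qquad\zeta'=P(w,u)\zeta+O(\varepsilon^2).\tag{4.5}$$

*Step 2: slow variables.* Let $\bar w(t)$ solve $\dot w=f(w,u)$ with $\bar w_k(0)=\omega(0)$ for moving $k$. The static components equal $1$. Since $d\omega/d\tau=(I-\omega\mathbf 1^T)\Omega_k\omega$, the solution is

$$\bar w_k(t)=\omega(\tau_k(t)),\qquad\dot\tau_k=1/(N_{\bar w}^{-1})_{kk}\in[1-\gamma,1+\gamma],\qquad\tau_k(0)=0.$$

It exists on $[0,t_*]$, and its entries are bounded below by a positive constant.

For $\eta=0$, the matrix $N_{\bar w}$ is diagonal and every $\tau_k$ solves (3.5). By continuous dependence on $\eta$ and by (3.6), the matrices

$$S_\eta(t,u)=D^{1/2}N_{\bar w(t)}D^{1/2}$$

satisfy (3.2). Fix $\eta$ so small that Lemma 3.1 applies with $\mathcal I'=37/\gamma$.

*Step 3: an exact trajectory.* Consider the compact convex set of all $(u,(\zeta_\ell),(\Xi_\ell))$, $0\le\ell\le L$, with

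$$u\in\mathcal U,\qquad\|\zeta_\ell\|\le\varepsilon^{3/2},\qquad\|\Xi_\ell\|\le\varepsilon.$$

Given such data, start from $w^{(0)}=\bar w(0)$ and compute $w^{(\ell+1)}$ by the exact $w$-component of the iteration at $(w^{(\ell)},\zeta_\ell,\Xi_\ell)$. By (4.5), this is Euler's method with local errors $O(\varepsilon^{3/2})$. The discrete Gronwall inequality, applied in a compact neighborhood of the curves $\bar w$, gives

$$w^{(\ell)}=\bar w(\varepsilon\ell)+O(\varepsilon^{1/2}),\qquad w^{(\ell+1)}-w^{(\ell)}=O(\varepsilon).$$

Let $P_\ell=P(w^{(\ell)},u)$, and let $y_\ell=O(\varepsilon^2)$ be the exact remainder in the second equation of (4.5) at the same arguments. Lemma 4.3 provides a solution of $\hat\zeta_{\ell+1}=P_\ell\hat\zeta_\ell+y_\ell$ with $\|\hat\zeta_\ell\|=O(\varepsilon^2)\le\varepsilon^{3/2}$.

Evaluate $\widetilde B_\ell$ at these arguments too, and put $K_\ell=D^{1/2}V_{w^{(\ell)}}^{-1}$. Then

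$$B_\ell=K_{\ell+1}\widetilde B_\ell^TK_\ell^{-1}=I+S_\eta(\varepsilon\ell,u)+O(\varepsilon^{1/2})$$

satisfies (3.3). So (4.4), together with $\zeta_\ell\mapsto\hat\zeta_\ell$, is a continuous self-map of our set and has a fixed point. As before, all $\pi_i$ vanish there. Since

$$(\widetilde B_0\cdots\widetilde B_{\ell-1})^T=K_\ell^{-1}B_{\ell-1}\cdots B_0K_0$$

with bounded $K_\ell^{\pm1}$, the retractions are again inactive. The recursions for $w$, $\zeta$ and $\Xi$ therefore all hold exactly. We have obtained a trajectory of (1.5) with the constant preconditioner $N(\eta,u)$ and with $\Xi_0=\kappa I$.

*Step 4: Ritz values.* The bound on $\theta_s^{(0)}$ follows from (4.3), because $60/(\gamma p)\le420\ln s/(\gamma^2s)$.

The subspace $\mathcal Y^{(L)}$ is $O(\varepsilon)$-close to $\mathcal Y_*=\operatorname{span}\{W_{w^{(L)}}\}^\perp$. The first entry of $w_1^{(L)}$ is bounded below, so the eigenvector $e_1$ has distance at least $c$ from $\mathcal Y^{(L)}$. Hence $\mu_1-\theta_1^{(L)}\ge c^2(\mu_1-\mu_2)$. With $\mu_2=2/(1+4\varepsilon)$, this proves the second bound.

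Finally let $j=2p+1$, so that $\mu_j=2-O(\varepsilon)$. The subspace $\mathcal Y_*$ is invariant under the matrix (4.1) with $\varepsilon=0$. On it, the corresponding $H$ has the eigenvalue $2$ exactly $2p$ times, and its other eigenvalues are at most $1+\delta_2\le2-\gamma/4$. Therefore $\theta_j^{(L)}\le2-\gamma/4+O(\varepsilon)$. □

### 4.4. Bounds with respect to $Ax=\lambda Mx$

**Theorem 4.5.** *Let $\gamma\in(0,1)$ and $s\ge s_0(\gamma)$.*

(a) *The inequalities (1.4) hold.*

(b) *Suppose that $C,b>0$ and $q\in(0,1)$, which may depend on $\gamma$ and $s$, satisfy*

$$\frac{\vartheta_1^{(L)}-\lambda_1}{\lambda_{s+1}-\vartheta_1^{(L)}}\le C\,q^L\left(\frac{\lambda_{s+1}-\lambda_1}{\lambda_{s+1}-\vartheta_s^{(0)}}\right)^{b}$$

*for all $L$ and all runs of (1.1) with $\lambda_1/\lambda_{s+1}=1/2$, $\vartheta_s^{(0)}<\lambda_{s+1}$ and a fixed symmetric $T$ satisfying (1.2). Then*

$$b\ge\frac{\gamma^2s}{500\ln s}\,\ln\frac1q.$$

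*Proof.* By concavity,

$$q_j^{1/(2s)}\le1-\frac{1-q_j}{2s}=\Gamma+(1-\Gamma)\frac{\lambda_j}{\lambda_{s+1}}\qquad\text{for}\quad\Gamma=1-\frac{1-\gamma^2}{2s}.$$

So (2.2) and (1.6) give the left inequalities in (1.4).

For the right inequalities, take $A=I$, $M=H$ and the preconditioners from Theorem 4.2 or Theorem 4.4. In both cases $\Delta_1(\theta_1^{(L)})\ge c/L$ and $\Delta_1(\theta_s^{(0)})\le e^{\alpha L}$. If (1.3) holds with $\Gamma$ for $j=1$, then

$$c/L\le\Big(1-\frac{1-\Gamma}2\Big)^{2L}e^{\alpha L}\le e^{(\alpha-(1-\Gamma))L}$$

for all large $L$. This forces $1-\Gamma\le\alpha$.

In (b), the examples of Theorem 4.4 give $c/(2L)\le Cq^Le^{\alpha bL}$ for all large $L$. Hence $\alpha b\ge\ln(1/q)$. □

## 5. Conclusion

The assumption on $\widetilde\gamma$ in [11] cannot be deduced from the standard assumption uniformly in the block size, however small $\gamma>0$ is. Under (1.2) alone, an estimate of the form (1.3) remains true with a rate reduced by a factor of order $s$. For fixed $\gamma$, this order is optimal for variable preconditioners, and optimal up to a factor $\ln s$ for a fixed symmetric one. A rate independent of $s$ requires raising the initial error measure to a power of order at least $s/\ln s$.

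The examples are worst cases. They need large blocks, depend on $L$, and start with $\vartheta_s^{(0)}$ exponentially close to $\lambda_{s+1}$. They limit nonasymptotic estimates and do not contradict fast asymptotic convergence of a given run or the experiments in [11]. It remains open whether the logarithm in (1.4) can be removed, and whether similar lower bounds hold for block steepest descent or LOBPCG.
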